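\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bf Envy-Free Allocation with Spare Goods and Vanishing Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible goods, each worth at most $1$, are to be divided among $n$ agents with additive utilities, and up to $c$ goods may be left unallocated, like the spare houses in house allocation.
We show that the worst-case subsidy needed for envy-freeness has a threshold at $c\approx n^2$.
For every fixed $\delta>0$ and large $n$, it is at least $2^{-\mathrm{polylog}(n)}$ if $c\le n^{2-\delta}$, whereas it equals $2^{-\widetilde\Theta(c/n^2)}$ if $c\ge n^{2+\delta}$.
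If the utilities are integers between $0$ and $U$, then exact envy-freeness can be attained with no subsidy by leaving $\widetilde O(n^2\log U)$ goods unallocated, regardless of the number of goods.
This is optimal up to logarithmic factors once $\log U\ge n^\delta$.
The upper bounds are existence results and do not come with polynomial-time algorithms.
\end{abstract}

\section{Introduction}

When indivisible goods are divided among agents, it may be impossible to achieve \emph{envy-freeness}, the requirement that every agent like her own bundle at least as much as any other.
A planner has two standard remedies: she can pay the agents a \emph{subsidy}, or she can leave some of the goods unallocated.

The first remedy is well understood in the worst case.
Suppose that there are $n$ agents with additive utilities and that no good is worth more than $1$.
Confirming a conjecture of \citet{halpern2019fair}, \citet{brustle2020one} proved that a total subsidy of $n-1$ always suffices, and this is tight when all goods must be allocated.
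\citet{lu2026optimal} treated goods and chores together.
The second remedy is built into house allocation, where each agent receives one house and nobody envies a house that stays empty \citep{gan2019envy}.

\citet{choo2024envy} combined the two remedies.
They showed that choosing the empty houses so as to minimize the subsidy is NP-hard, but tractable if there are only a constant number of spare houses or if the utilities are identical.
\citet{dai2026complexity} extended the hardness to binary utilities and the tractability to two types of agents.
Among the directions that \citet{choo2024envy} left open is that of worst-case bounds on the subsidy.
They also pointed out that in the general setting, where an agent may receive many goods, work on subsidies usually insists on allocating everything.
We carry their freedom to leave items unused over to that setting.
How much money does a spare good save?

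With one house per agent, the savings are limited.
If all agents value the $m$ houses at $1/m,2/m,\dots,1$, then a total subsidy of $n(n-1)/(2m)$ is required.
Bundles can do far better.
Among any $c+1$ goods, the pigeonhole principle yields two disjoint bundles, not both empty, whose values to a given agent differ by $O(c\,2^{-c})$.
This suggests that the subsidy should decay exponentially in the number $c$ of spare goods.
It is less clear how many spare goods it takes to halve the subsidy.
The subsidy vector has $n$ entries, which suggests about $n$ goods, but envy-freeness consists of about $n^2$ inequalities.

In this paper, we show that the answer is $n^2$, up to logarithmic factors.
Let $\sigma(n,c)$ be the worst-case total subsidy when at most $c$ goods may be left unallocated, with no restriction on the total number of goods.
For every fixed $\delta\in(0,1)$ and all large $n$, we prove that
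\[
\sigma(n,c)\ge 2^{-\mathrm{polylog}(n)}\quad\text{if }c\le n^{2-\delta},
\qquad\qquad
\sigma(n,c)=2^{-\widetilde\Theta(c/n^2)}\quad\text{if }c\ge n^{2+\delta}.
\]
Here $\widetilde\Theta$ hides powers of $\log c$, and the exponents of the logarithms may depend on $\delta$.
If $c\ge n^3$, the upper and lower bounds on $\log(1/\sigma(n,c))$ differ by a factor of $O(\log n\log c)$.
For each fixed $n\ge2$, the decay is exactly exponential: $\sigma(n,c)=2^{-\Theta(c)}$ as $c\to\infty$.
We know of no earlier bound on $\sigma(n,c)$ that improves on $n-1$ as $c$ grows.

One of the two factors of $n$ is due to disagreement among the agents.
If they have at most $d$ distinct utility functions, the worst-case subsidy is $2^{-\widetilde\Theta(c/(nd))}$ for $c\ge Cnd(d+\log^2n)$, where $C$ is an absolute constant.
Our results also settle, up to logarithmic factors, how many goods must be given up to avoid money altogether.
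For integer utilities between $0$ and $U$, an envy-free allocation with $\widetilde O(n^2\log U)$ spare goods always exists, and this many can be necessary when $n$ is large and $\log U\ge n^\delta$.

The lower bound is the main construction of the paper.
It arranges the agents in a tree whose nodes force their descendants to hold equally many goods from smaller and smaller sets, until two agents are forced to hold the same good.
The upper bounds come from finding disjoint bundles with nearly equal values.

Three further lines of work are related to ours.
\begin{itemize}
\item Leaving goods unallocated, or donating them to \emph{charity}, is a common route to relaxations of envy-freeness \citep{caragiannis2019envy}.
For instance, fewer than $n$ donated goods suffice for envy-freeness up to any good \citep{chaudhury2021little}, although the envy that remains can be as large as the value of a good.
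\citet{boehmer2022multivariate} and \citet{bredereck2025computing} studied the complexity of reaching exact envy-freeness with partial allocations.
Our concern is instead with guarantees that hold in every instance.

\item The use of sunflowers to find disjoint sets with equal sums is due to \citet{erdos1992arithmetic}.
\citet{jin2026memory} applied it iteratively, together with the modern sunflower bounds \citep{alweiss2021improved,bell2021note}, and our first upper bound follows the same pattern.
The recent proof of the Erd\H{o}s--Szemer\'edi conjecture by \citet{bucic2026proof} yields $n$ disjoint sets with equal sums among $O(n^3\log(nU))$ positive integers that are at most $U$.
Our second upper bound needs only $O(n^2\log(nU))$ integers.
It rests on the known rank bound for the Sperner capacity of a directed cycle \citep{calderbank1993sperner,blokhuis1993sperner,alon1998capacity}.

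\item Two agents with the same utility function can both be free of envy only if their favorite allocated bundle is not unique.
Our lower bound can therefore be viewed as an \emph{isolation} result \citep{mulmuley1987matching} for families of disjoint sets.
Combining weight functions lexicographically is a standard device in that area \citep{fenner2016bipartite}.
\end{itemize}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and all logarithms have base $2$.
An \emph{instance} consists of a set $N=[n]$ of $n\ge2$ agents, a set $G$ of $m$ goods, and a nonnegative utility $u_i(g)$ for each agent $i$ and good $g$.
Utilities are additive, so $u_i(S)=\sum_{g\in S}u_i(g)$ for $S\subseteq G$; we extend other functions on $G$ to sets in the same way.
The instance has \emph{$d$ types} if there are at most $d$ distinct functions among $u_1,\dots,u_n$.
Throughout, $1\le d\le n$.

An \emph{allocation} $\mathbf A=(A_1,\dots,A_n)$ is a list of pairwise disjoint subsets of $G$.
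The goods that lie in none of them are \emph{spare}, and the allocation is \emph{empty} if all goods are spare.
An \emph{outcome} $(\mathbf A,\mathbf s)$ consists of an allocation and a nonnegative subsidy vector $\mathbf s=(s_1,\dots,s_n)$.
Its total subsidy is $\sum_i s_i$.

\begin{definition}
An outcome $(\mathbf A,\mathbf s)$ is \emph{envy-free} if $u_i(A_i)+s_i\ge u_i(A_j)+s_j$ for all $i,j\in N$.
An allocation $\mathbf A$ is envy-free if $(\mathbf A,\mathbf 0)$ is.
\end{definition}

The empty allocation is always envy-free, so the question is of interest only when the number of spare goods is limited.

\begin{definition}
For an integer $c\ge0$, let $\sigma_d(n,c)$ be the least number $\sigma$ such that every instance with $n$ agents, $d$ types, and utilities $u_i(g)\in[0,1]$ has an envy-free outcome with at most $c$ spare goods and total subsidy at most $\sigma$.
We write $\sigma(n,c)=\sigma_n(n,c)$.
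\end{definition}

The theorem of \citet{brustle2020one} gives $\sigma(n,c)\le n-1$ for all $c$.
Our lower bounds come from instances of the following kind.

\begin{definition}
An instance is \emph{$U$-blocked} if all utilities $u_i(g)$ are integers in $[0,U]$ and the empty allocation is the only envy-free allocation.
\end{definition}

Consider a $U$-blocked instance with $d$ types and more than $c$ goods, and divide the utilities by $U$.
An allocation with at most $c$ spare goods is nonempty, so some agent envies another by at least $1/U$ and needs at least that much subsidy.
Hence such an instance shows that $\sigma_d(n,c)\ge1/U$.

\begin{example}
Suppose that all agents value $c+1$ goods at $1,2,4,\dots,2^c$.
Distinct bundles have distinct values, so the instance is $2^c$-blocked and $\sigma_1(n,c)\ge2^{-c}$.
\end{example}

\section{Lower Bounds}

The example above spends one bit of precision on each good.
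We show that, when the agents disagree, one bit can block almost $n^2$ goods.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(a)] If $c\ge nd^2$, then $\sigma_d(n,c)\ge2^{-\lambda}$ with $\lambda=Cc\log n/(nd)$.
\item[(b)] Let $\delta\in(0,1)$, and let $n$ be sufficiently large in terms of $\delta$.
If $c\le n^{2-\delta}$ or $c\ge n^{2+\delta}$, then $\sigma(n,c)\ge2^{-\lambda}$ with $\lambda=(1+c/n^2)(\log n)^{C/\delta}$.
\item[(c)] For all sufficiently large $n$ and all $c$, we have $\sigma(n,c)\ge2^{-\lambda}$ with $\lambda=(1+c/n^2)\,2^{C\sqrt{\log n\log\log n}}$.
\end{itemize}
In each case, there is a $2^\lambda$-blocked instance with $n$ agents and more than $c$ goods; in (a), it has $d$ types.
\end{theorem}

To see the idea, split the goods into about $n/2$ cells of $nk$ goods each.
The leading digits of the utilities can force all agents to hold equally many goods from each cell, and hence at most $k$.
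We put a pair of agents in charge of each cell, and let their last digits distinguish all subsets of that cell with at most $k$ goods.
This takes only $O(k\log n)$ bits.
Different pairs use the same digit positions for different cells, which is how about $n^2k$ goods get blocked.

The drawback is that the leading digits themselves take at least $n/2$ bits.
To get down to the threshold, we refine the cells gradually along a tree.
Below the root, too few agents share their digits for disjointness to keep the counts small, so we use hashing instead.
All three parts of the theorem come from the following construction.

\begin{proposition}\label{prop:tree}
Let $r,k,b,T$ be positive integers and $D\ge0$ an integer such that
\[
m:=nrk<2^T\qquad\text{and}\qquad r(16bT)^D\le n/2 .
\]
Set $k_0=k$ and $k_\ell=\max\{2b,\lfloor k/b^\ell\rfloor\}$ for $\ell\ge1$, and let $P$ be the number of subsets of $[nk]$ with at most $k_D$ elements.
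Then there is a $U$-blocked instance with $n$ agents, $m$ goods, and $r(16bT)^D$ types, where
\[
\log U=(r+16bTD+1)\,T+2\log P .
\]
\end{proposition}

We need three lemmas.
Given a list of functions $w_1,\dots,w_J:G\to\mathbb Z_{\ge0}$ and integers $B_j>w_j(G)$, define the \emph{encoding} of the list as
\[
u=\sum_{j=1}^J w_j\prod_{j'>j}B_{j'} .
\]
For each $S\subseteq G$, the numbers $w_1(S),\dots,w_J(S)$ are the digits of $u(S)$ in a mixed radix.
Thus $u(S)<\prod_jB_j$, and $u$ ranks bundles lexicographically by these digits.

\begin{lemma}\label{lem:prefix}
Suppose that $u_i$ and $u_{i'}$ encode two lists that both begin with $w_1,\dots,w_J$.
In every envy-free allocation, $w_j(A_i)=w_j(A_{i'})$ for all $j\in[J]$.
\end{lemma}

\begin{proof}
Otherwise, consider the first $j$ for which equality fails.
Both agents strictly prefer the bundle with the larger value of $w_j$, so one of them is envious.
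\end{proof}

The next two lemmas follow from standard greedy and probabilistic arguments.

\begin{lemma}\label{lem:sidon}
Suppose that a finite set $X$ has at most $P$ subsets of size at most $k$.
Then there is a function $f:X\to\{0,\dots,P^2\}$ under which these subsets have distinct sums.
\end{lemma}

\begin{proof}
Assign the values one at a time.
For each new element, avoid all numbers $f(S)-f(S')$, where $S$ and $S'$ are sets of at most $k$ earlier elements.
This excludes at most $P^2$ of the $P^2+1$ candidates.
If two distinct sets of size at most $k$ had the same sum, then the last element of their symmetric difference would have received an excluded value.
\end{proof}

\begin{lemma}\label{lem:hash}
If $|G|<2^T$ and $b\ge1$, there are maps $\varphi_1,\dots,\varphi_T:G\to[16b]$ with the following property.
For every $Y\subseteq G$ with $|Y|\ge2b$, there exist $t\in[T]$ and $y\in[16b]$ such that
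\[
1\le|Y\cap\varphi_t^{-1}(y)|\le|Y|/b .
\]
\end{lemma}

\begin{proof}
Choose the maps independently and uniformly at random.
One map sends a given set of $2b$ goods to at most $b$ values with probability at most
\[
\binom{16b}{b}16^{-2b}\le\left(\frac e{16}\right)^b\le4^{-b}.
\]
The probability that all $T$ maps do so for some set of $2b$ goods is therefore at most $|G|^{2b}4^{-bT}<1$.
Fix maps for which this does not happen.
For any $Y$ with $|Y|\ge2b$, some $\varphi_t$ splits $Y$ into more than $b$ nonempty parts, and the smallest of them has at most $|Y|/b$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $G$ be a set of $m=nrk$ goods, and take the maps from Lemma~\ref{lem:hash}.
We build a rooted tree in which each non-root node $\nu$ has a \emph{cell} $X_\nu\subseteq G$.
\begin{itemize}
\item \textbf{Level $0$}: The root has $r$ children, whose cells partition $G$ into sets of size $nk$.
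\item \textbf{Levels $1,\dots,D$}: Each node $\nu$ at a level $\ell<D$ has $16bT$ children at level $\ell+1$, one for each $(t,y)\in[T]\times[16b]$.
The cell of this child is $X_\nu\cap\varphi_t^{-1}(y)$.
\end{itemize}
There are $r(16bT)^D\le n/2$ leaves, so we can place the $n$ agents at the leaves with at least two agents at each.
An agent is \emph{below} a node if her leaf lies in the subtree of that node.

Next, we specify the utilities.
Fix an order on the children of each node.
The agents at a leaf $\mu$ all have the same utility function, namely the encoding of the following list.
\begin{itemize}
\item For each proper ancestor $\nu$ of $\mu$, from the root downward, list the indicator functions of the cells of all children of $\nu$.
Each of these $r+16bTD$ functions has radix $2^T$.
\item End with a function $f_\mu$ that vanishes outside $X_\mu$, takes values in $\{0,\dots,P^2\}$, and has distinct sums on the subsets of $X_\mu$ of size at most $k_D$.
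It exists by Lemma~\ref{lem:sidon}, as $|X_\mu|\le nk$.
Its radix is $2^TP^2$.
\end{itemize}
The radices are valid because $m<2^T$, and their product is $U$.
Hence the utilities are integers in $[0,U]$.

Suppose for contradiction that $\mathbf A$ is a nonempty envy-free allocation.
For any non-leaf node $\nu$, the lists of the agents below $\nu$ coincide up to and including the indicator functions contributed by $\nu$.
By Lemma~\ref{lem:prefix},
\begin{equation}\label{eq:counts}
|A_i\cap X_{\nu'}|=|A_{i'}\cap X_{\nu'}|\quad\text{for every child $\nu'$ of $\nu$ and all agents $i,i'$ below $\nu$.}
\end{equation}

We claim that for each $\ell\in\{0,\dots,D\}$, there is a node $\nu$ at level $\ell$ such that $1\le|A_i\cap X_\nu|\le k_\ell$ for every agent $i$ below $\nu$.
For $\ell=0$, choose a node at level $0$ whose cell contains an allocated good.
By \eqref{eq:counts} applied at the root, all $n$ agents hold the same positive number of goods from this cell.
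The cell has $nk$ goods, so this number is at most $k$.

Now let $\nu$ be such a node at a level $\ell<D$.
Pick an agent $i$ below $\nu$ and put $Y=A_i\cap X_\nu$.
If $|Y|\ge2b$, then Lemma~\ref{lem:hash} gives a child $\nu'$ with
\[
1\le|A_i\cap X_{\nu'}|\le\lfloor k_\ell/b\rfloor\le k_{\ell+1}.
\]
If $|Y|<2b$, then any child $\nu'$ whose cell meets $Y$ satisfies $1\le|A_i\cap X_{\nu'}|<2b\le k_{\ell+1}$.
In either case, \eqref{eq:counts} extends these bounds to every agent below $\nu$, and in particular to every agent below $\nu'$.
This proves the claim.

Let $\mu$ be the leaf that the claim provides for $\ell=D$, and let $i\ne i'$ be two agents at $\mu$.
Their lists are identical, so $f_\mu(A_i\cap X_\mu)=f_\mu(A_{i'}\cap X_\mu)$ by Lemma~\ref{lem:prefix}.
Both sets have at most $k_D$ elements, so they are equal.
But they are nonempty and disjoint, a contradiction.
\end{proof}

It remains to choose the parameters.

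\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Apply Proposition~\ref{prop:tree} with
\[
D=0,\qquad b=1,\qquad r=\min\{d,\lfloor n/2\rfloor\},\qquad k=\lfloor c/(nr)\rfloor+1,\qquad T=\lfloor\log(nrk)\rfloor+1 .
\]
The instance has $d$ types and $nrk>c$ goods.
Since $d/3\le r\le d$ and $c\ge nd^2$, we have $r\le k\le6c/(nd)$.
Moreover, $P=\sum_{j\le k}\binom{nk}{j}\le(en)^k$, and hence
\[
\log U\le(r+1)\log(2n^2k)+2k\log(en).
\]
As $r\log k=r\log(k/r)+r\log r\le k+k\log n$, this is $O(k\log n)=O(c\log n/(nd))$.

\vspace{2mm}

(b), (c) For $c\ge n^3$, both statements follow from (a) with $d=n$, so assume that $c<n^3$.
Put $T=\lceil4\log n\rceil$, and let $q$ be any positive integer with $(32T)^q\le n/2$.
Apply Proposition~\ref{prop:tree} with
\[
D=q-1,\qquad b=\left\lfloor\frac{(n/2)^{1/q}}{16T}\right\rfloor,\qquad r=16bT,\qquad k=\lfloor c/(nr)\rfloor+1 .
\]
Its hypotheses hold because $r(16bT)^D=(16bT)^q\le n/2$ and $c<nrk\le c+nr<n^4\le2^T$.
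Since $b\ge(n/2)^{1/q}/(32T)$ and $r\ge b$,
\[
k_D\le2b+\frac{k}{b^{q-1}}\le3b+\frac{c}{nb^q}\le3b+2(32T)^q\,\frac c{n^2}.
\]
Also, $P\le(nk+1)^{k_D}\le2^{Tk_D}$.
Using $16bT\le n^{1/q}$ and $q\le\log n$, we obtain
\begin{equation}\label{eq:bits}
\log U\le(16bTq+1)T+2Tk_D=O\!\left(\log^2n\cdot\Bigl(n^{1/q}+(32T)^q\,\frac c{n^2}\Bigr)\right).
\end{equation}
For large $n$, we have $32T\le\log^2n$, and each of the following choices of $q$ is positive and satisfies $(32T)^q\le n/2$.
\begin{itemize}
\item If $c\ge n^{2+\delta}$, take $q=\lceil1/\delta\rceil$.
Then $n^{1/q}\le c/n^2$ and $(32T)^q\le(\log n)^{4/\delta}$.
\item If $c\le n^{2-\delta}$, take $q=\lfloor\delta\log n/\log(32T)\rfloor$.
Then $(32T)^qc/n^2\le1$ and $n^{1/q}\le(32T)^{2/\delta}\le(\log n)^{4/\delta}$.
\item For (c), take $q=\lfloor\sqrt{\log n/\log\log n}\rfloor$.
Then both $n^{1/q}$ and $(32T)^q$ are $2^{O(\sqrt{\log n\log\log n})}$.
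\end{itemize}
In each case, \eqref{eq:bits} gives the stated bound.
\end{proof}

\section{Upper Bounds}

We now show that the exponent $c/(nd)$ is attained up to a logarithmic factor.
We also give a second bound, which is better when $n$ is small compared with $\log c$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following hold.
\begin{itemize}
\item[(a)] If $c\ge Cnd\log^2n$, then $\sigma_d(n,c)\le2^{-c/(Cnd\log c)}$.
\item[(b)] If $c\ge Cn^2d\log n$, then $\sigma_d(n,c)\le2^{-c/(2n^2d)}$.
\end{itemize}
\end{theorem}

Call an allocation an \emph{$\varepsilon$-consensus} if $|u_i(A_j)-u_i(A_{j'})|\le\varepsilon$ for all $i,j,j'\in N$.
Such allocations need little subsidy, by the following result of \citet[Theorems~1 and~2]{halpern2019fair}.
The \emph{envy graph} of an allocation has an edge of weight $u_i(A_j)-u_i(A_i)$ from each agent $i$ to each agent $j$.

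\begin{lemma}[\citealp{halpern2019fair}]\label{lem:hs}
Suppose that $\mathbf A$ maximizes $\sum_iu_i(A_i)$ among all reassignments of its bundles.
Then its envy graph has no cycle of positive weight.
If $s_i$ is the maximum weight of a path starting at $i$, where the trivial path is allowed, then $(\mathbf A,\mathbf s)$ is envy-free.
\end{lemma}

Reassign the bundles of an $\varepsilon$-consensus so that the lemma applies.
Any path in the envy graph can be closed into a cycle by an edge of weight at least $-\varepsilon$, so $s_i\le\varepsilon$ for every $i$.
The total subsidy is thus at most $n\varepsilon$, and Theorem~\ref{thm:upper} reduces to the next proposition.

\begin{proposition}\label{prop:consensus}
In either part of Theorem~\ref{thm:upper}, assume the condition on $c$ and let $\beta$ be the stated upper bound.
Then every instance with $d$ types and utilities in $[0,1]$ has a $(\beta/n)$-consensus with at most $c$ spare goods.
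\end{proposition}

For the rest of this section, fix such an instance.
We give two ways to find a nonempty consensus among $p$ goods, with an error that decreases rapidly in $p$, and then apply them repeatedly.

\subsection{Many Agents}

A \emph{sunflower} with $n$ petals is a family of $n$ distinct sets whose pairwise intersections are all equal.
Removing this common intersection from the sets leaves the \emph{petals}.

\begin{lemma}[Theorem~1 of \citealp{bell2021note}]\label{lem:sunflower}
There is a constant $\kappa\ge4$ such that for all $n,w\ge2$, every family of at least $(\kappa n\log w)^w$ distinct sets of size $w$ contains a sunflower with $n$ petals.
\end{lemma}

Define $h_1(p)=p/(4\kappa nd\log p)$ for $p\ge2$.

\begin{lemma}\label{lem:step1}
If $h_1(p)\ge1$, then any $p$ goods admit a nonempty $\varepsilon$-consensus with $\varepsilon=2p\cdot2^{-h_1(p)}$.
\end{lemma}

\begin{proof}
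Let $w=\lfloor p/(2\kappa n\log p)\rfloor=\lfloor2dh_1(p)\rfloor$, so that $w\ge2$ and $w\ge dh_1(p)$.
Divide $[0,w]$ into $Q=\lfloor2^{w/d}\rfloor$ intervals of equal length.
Color each set of $w$ goods by recording, for each of the at most $d$ utility functions, the interval that contains its value.
There are at most $Q^d\le2^w$ colors, while the number of sets is
\[
\binom pw\ge\left(\frac pw\right)^w\ge2^w(\kappa n\log w)^w .
\]
By Lemma~\ref{lem:sunflower}, some color class contains a sunflower with $n$ petals.
The petals are disjoint, and they are nonempty because the sets are distinct and equally large.
By additivity, removing the common intersection does not change differences in value.
Hence every agent's values for any two petals differ by at most $w/Q\le2p\cdot2^{-h_1(p)}$.
\end{proof}

\subsection{Few Agents}

The factor $\log p$ in $h_1$ prevents the decay from being exponential for fixed $n$.
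We avoid it by comparing two complete partitions of the goods that differ only by passing goods one step around a cycle.
The following lemma is the Sperner capacity bound mentioned in the introduction; we include its proof.

\begin{lemma}\label{lem:sperner}
Every set of more than $(n-1)^p$ points in $\mathbb Z_n^p$ contains distinct points $x,y$ with $y-x\in\{0,1\}^p$.
\end{lemma}

\begin{proof}
Let $M$ be the real matrix indexed by $\mathbb Z_n$ with $M_{j,j}=1$, $M_{j,j+1}=-1$, and all other entries zero.
Its rows sum to zero, so the Kronecker power $M^{\otimes p}$ has rank at most $(n-1)^p$.
This power has ones on its diagonal, and its $(x,y)$ entry is nonzero only if $y-x\in\{0,1\}^p$.
A principal submatrix with more than $(n-1)^p$ rows cannot be the identity, so it has a nonzero entry off the diagonal.
\end{proof}

Define $h_2(p)=p/(n^2d)$.

\begin{lemma}\label{lem:step2}
Any $p\ge1$ goods admit a nonempty $\varepsilon$-consensus with $\varepsilon=2np\cdot2^{-h_2(p)}$.
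\end{lemma}

\begin{proof}
View a point $x\in\mathbb Z_n^p$ as a partition of the goods into the parts $x^{-1}(j)$ for $j\in\mathbb Z_n$.
Divide $[0,p]$ into $Q=\lfloor2^{h_2(p)}\rfloor$ intervals of equal length.
Color $x$ by recording, for each part and each utility function, the interval that contains the value of the part.
The number of colors is at most
\[
Q^{nd}\le2^{p/n}<\left(\frac n{n-1}\right)^p ,
\]
so some color class has more than $(n-1)^p$ points.
Take $x\ne y$ in this class as in Lemma~\ref{lem:sperner}, and let
\[
A_j=\{g:x_g=j\text{ and }y_g=j+1\}\qquad\text{for }j\in\mathbb Z_n .
\]
These sets are disjoint and not all empty.
In passing from $x$ to $y$, part $j$ loses $A_j$ and gains $A_{j-1}$.
Since $x$ and $y$ have the same color, $|u_i(A_j)-u_i(A_{j-1})|\le p/Q$ for all $i$ and $j$.
Thus every agent's values for any two of the sets differ by at most $np/Q\le2np\cdot2^{-h_2(p)}$.
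\end{proof}

We can now prove the proposition.

\begin{proof}[Proof of Proposition~\ref{prop:consensus}]
Let $h=h_1$ in part (a) and $h=h_2$ in part (b).
If $C$ is large enough, then $c\ge\max\{n,8\}$, the function $h$ is increasing on $[c,\infty)$, and
\begin{equation}\label{eq:large}
h(p)\ge10\log p\qquad\text{for all }p\ge c .
\end{equation}
Indeed, \eqref{eq:large} says that $p/\log^2p\ge40\kappa nd$ in part (a), and that $p/\log p\ge10n^2d$ in part (b).
Both left-hand sides are increasing for $p\ge8$.
It therefore suffices to check the inequalities at $p=Cnd\log^2n$ and $p=Cn^2d\log n$, respectively, where they follow from $\log p\le(\log C+4)\log n$.

Start with the empty allocation.
As long as the number $p$ of spare goods exceeds $c$, apply Lemma~\ref{lem:step1} or Lemma~\ref{lem:step2} to the spare goods, and add the $n$ resulting sets to the $n$ current bundles.
Each step allocates at least one good, so no value of $p$ occurs twice, and at most $c$ goods are spare at the end.

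The errors of the steps add up, so the final allocation is an $\varepsilon$-consensus with $\varepsilon=\sum_{p>c}2np\cdot2^{-h(p)}$.
Using $n\le p$ and \eqref{eq:large}, we get
\[
n\varepsilon\le\sum_{p>c}2p^3\cdot p^{-5}\cdot2^{-h(p)/2}\le2^{-h(c)/2}\sum_{p>c}\frac2{p^2}\le2^{-h(c)/2}.
\]
The last expression is at most $\beta$, provided that $C\ge8\kappa$.
\end{proof}

In part (a), the petals in each step are equally large.
The bound therefore holds even if, as in house allocation, all agents must receive the same number of goods.

\section{Envy-Freeness without Subsidy}

For integer utilities, a sufficiently small amount of envy is no envy at all.
For $U\ge1$, let $\gamma_d(n,U)$ be the least $c$ such that every instance with $n$ agents, $d$ types, and integer utilities in $[0,U]$ has an envy-free allocation with at most $c$ spare goods.

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ for which the following hold, where $L=\log(nU)$.
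\begin{itemize}
\item[(a)] For all $n$, $d$, and $U$, we have $\gamma_d(n,U)\le CndL\cdot\min\{n,\log(nL)\}$.
\item[(b)] If $U\ge n^{Cd}$, then $\gamma_d(n,U)\ge nd\log U/(C\log n)$.
\item[(c)] Let $\delta\in(0,1)$, and let $n$ be sufficiently large in terms of $\delta$.
If $\log U\ge(\log n)^{C/\delta}$, then $\gamma_n(n,U)\ge n^{2-\delta}$.
If $\log U\ge n^\delta$, then $\gamma_n(n,U)\ge n^2\log U/(\log n)^{C/\delta}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Divide the utilities by $U$, and let $K$ be a large constant.
Apply Proposition~\ref{prop:consensus} either with $c=\lceil KndL\log(nL)\rceil$ in part (a), or with $c=\lceil Kn^2dL\rceil$ in part (b).
The condition on $c$ holds because $L\ge\log n$.
For the first choice, $\log c=O(\log K\cdot\log(nL))$.
Hence, for $K$ large enough, both choices give $\beta\le2^{-L}<1/U$.
All bundle values are multiples of $1/U$, so each agent values all $n$ bundles equally and the allocation is envy-free.

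\vspace{2mm}

(b), (c) A $U$-blocked instance with $d$ types and more than $c$ goods shows that $\gamma_d(n,U)\ge c+1$.
Let $C_0$ be the constant from Theorem~\ref{thm:lower}, and take $C$ sufficiently large compared with $C_0$.
In each of the following applications of that theorem, we have $\lambda\le\log U$.

For (b), apply Theorem~\ref{thm:lower}(a) with $c=\lfloor nd\log U/(C_0\log n)\rfloor$, which is at least $nd^2$.
For the first claim in (c), apply Theorem~\ref{thm:lower}(b) with $c=\lfloor n^{2-\delta}\rfloor$.
For the second claim, apply it with $\delta/2$ in place of $\delta$ and with
\[
c=\left\lfloor\frac{n^2\log U}{2(\log n)^{2C_0/\delta}}\right\rfloor,
\]
which is at least $n^{2+\delta/2}$ for large $n$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, the rate at which spare goods can replace money under additive utilities.
Beyond a threshold at roughly $n^2$ spare goods, it takes $\widetilde\Theta(n^2)$ further goods, on average, to halve the worst-case subsidy.
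Additivity cannot simply be dropped, as the following example shows.

\begin{example}
Suppose that there are $c+1$ goods with values $1/(c+1),2/(c+1),\dots,1$, and that every agent values a bundle by its best good.
In a nonempty allocation, every other agent envies the holder of the best allocated good by at least $1/(c+1)$.
Hence the worst-case subsidy for unit-demand utilities is at least $(n-1)/(c+1)$.
\end{example}

Several questions remain open.
For $c\ge n^3$, our bounds on $\log(1/\sigma(n,c))$ differ by a factor of $O(\log n\cdot\min\{n,\log c\})$, and for $c=n^{2\pm o(1)}$ we determine the exponent only up to a factor of $n^{o(1)}$.
Below the threshold, we have shown that the subsidy cannot decay faster than quasi-polynomially, but we have not determined its order.

It would also be valuable to know which guarantees can be attained in polynomial time.
Already for two agents with identical utilities, this includes the number balancing problem, which is closely tied to finding short vectors in lattices \citep{hoberg2017number}.

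\end{document}
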